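# Exploration Multiplies: A Chain Rule for Multitask Bandits with Nonlinear Heads and Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised multitask learning, the complexity of a composite model is controlled by the sum of the complexities of its parts. We determine what replaces this rule under bandit feedback. There are $S$ tasks and $K$ arms. The mean reward is an arbitrary known function of an unknown head for the task, an unknown module for the arm, and an unknown network shared by all. Let $d_{\mathcal H}$ and $d_\Psi$ be the star numbers of the head and module classes, each computed with the other unknowns fixed. For classes of polynomial size, we prove regret $\widetilde O(\sqrt{d_{\mathcal H}d_\Psi(S+K)T})$ over $T$ rounds, plus a term for the shared network that grows only logarithmically with $S$. No linearity, rank, smoothness or task diversity assumption is needed. A lower bound shows that the product $d_{\mathcal H}d_\Psi$ is necessary, so the additive rule is false for exploration. We apply the result to multipath networks, to embedding models with nonsmooth links, and to reward tables of full rank.

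## 1 Introduction

Many learning systems combine small private components with a large shared one. A recommender, for instance, has a head for each user, an embedding module for each item, and a network that joins them. With labelled data the cost of such a model is well understood, because each component can be paid for separately (Maurer, Pontil and Romera-Paredes 2016; Tripuraneni, Jordan and Jin 2020). Li and Oymak (2023) extended this accounting to tasks that select their own modules. They measure each component over its worst-case inputs, charge once for the modules actually used, and add a routing cost per task.

With bandit feedback the learner must also explore, and general methods lose the benefit of sharing. Regression-based algorithms multiply the description length of the whole model by the number of arms, which gives regret at least of order $\sqrt{SKT}$ in their bounds. Optimistic algorithms pay for the eluder dimension of the composite class. That dimension is at least $SK$ even for a product of two bits, since any single entry can be switched on alone. Better guarantees are known for clustered tasks and for linear or well-conditioned low-rank models, but their proofs depend on that structure. This leads to our question.

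> **Q:** If heads are easy to explore when modules are known, and modules are easy to explore when heads are known, is it easy to explore both at once?

The bilinear case of this question was left open by Lee et al. (2023) and Jedra et al. (2024). We formulate it for arbitrary function classes and answer it.

- **A chain rule for exploration.** Let $\Phi$ be the class of shared networks. For head and module classes of polynomial size with $d_{\mathcal H}d_\Psi\le K$, Theorem 1 bounds the regret, up to logarithms, by
$$
\sqrt{d_{\mathcal H}d_\Psi\,(S+K)\,T}+\sqrt{KT\log|\Phi|}. \tag{1}
$$
The number of arms no longer multiplies the number of tasks.

- **The product is necessary.** Theorem 3 matches both terms of (1) when $S\le K$. It also gives a class whose regret is polynomially larger than the sum of the regrets with known heads and with known modules.

- **Nonlinear consequences.** Section 4 covers arbitrary multipath representations, nonsmooth links, and parity models whose reward tables have full rank.

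The main tool, Lemma 1, resembles Li and Oymak's accounting but concerns the *errors* of an estimate. We describe a pattern of hidden errors by the modules it uses and then by the routing of tasks to those modules. The routing turns out to be so cheap that the errors can be located without scanning the arms.

## 2 Setup and Problem Formulations

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The symbol $\lesssim$ hides an absolute constant and a fixed power of $\log(2SKT)$.

**Setup.** Each task $s\in[S]$ has a known nonempty menu $E(s)\subseteq[K]$ of at most $D\le K$ arms. We are given finite sets $\Phi,\mathcal H,\Psi$ and arbitrary maps $F_{s,a}:\Phi\times\mathcal H\times\Psi\to\mathbb R$. A *model* is a table
$$
f(s,a)=F_{s,a}(\phi,h_s,\psi_a),\qquad \phi\in\Phi,\quad h_s\in\mathcal H,\quad \psi_a\in\Psi .
$$
The true model is unknown and takes values in $[0,1]$ on the menus. The logarithm of the number of models is at most
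$$
P=S\log(2|\mathcal H|)+K\log(2|\Psi|)+\log|\Phi|.
$$
Pulling arm $a$ for task $s$ returns a reward in $[0,1]$ with conditional mean $f(s,a)$. By randomized rounding, we may assume that rewards are independent Bernoulli variables.

**Problem (1): Regret minimization.** In round $t\le T$, a task $s_t$ is drawn independently from an unknown distribution $\nu$. The learner sees it and pulls $a_t\in E(s_t)$. The regret is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in E(s_t)}f(s_t,a)-f(s_t,a_t)\Big).
$$

**Problem (2): Uniform estimation under budgets.** We are given sets $C_0(s)\subseteq E(s)$ and integer budgets $b_s\ge0$ with $\sum_s b_s\le T$. The goal is to estimate *every* arm of $C_0(s)$ for most tasks.

A procedure works in stages. Within a stage, the pulls for a task may depend on earlier stages, internal randomness, and that task's own rewards. The procedure is *admissible* if it uses $\lesssim1$ stages and, in each stage, makes $\lesssim b_s$ pulls for task $s$, all in $C_0(s)$.

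## 3 Main Results

We measure each component by a variant of the star number (Hanneke and Yang 2015; Foster et al. 2021).

**Definition 1 (Star number).** A *star* of size $m$ for a class $\mathcal G$ of real functions consists of points $z_i$, functions $g_i\in\mathcal G$, reals $c_i$ and a scale $\theta>0$ such that
$$
|g_i(z_i)-c_i|>\theta,\qquad \sum_{j\ne i}(g_i(z_j)-c_j)^2\le\theta^2\qquad\text{for all } i\in[m].
$$
Points may repeat. The star number is the largest size of a star.

The functions in a star are distinct, so the star number lies between $1$ and $|\mathcal G|$. We use two such numbers.

- $d_{\mathcal H}$ is the maximum over $\phi$ and $s$ of the star number of $\{(a,\psi)\mapsto F_{s,a}(\phi,h,\psi):h\in\mathcal H\}$.
- $d_\Psi$ is the maximum over $\phi$ and $a$ of the star number of $\{(s,h)\mapsto F_{s,a}(\phi,h,\psi):\psi\in\Psi\}$.

Each concerns a single unknown component. Set
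$$
N=d_{\mathcal H}d_\Psi\log(2|\Psi|)\,P+D\log|\Phi|.
$$

### 3.1 Results for Regret Minimization

**Theorem 1.** There is a learner such that, for every true model and every $\nu$,
$$
\mathrm{Reg}_T\lesssim\sqrt{NT}.
$$

The standard bound for this class is $\sqrt{DPT}$ (Foster and Rakhlin 2020). In Theorem 1, the menu size $D$ multiplies only the shared part of $P$.

- **Dependencies.** The learner uses $T$, the menus and the maps $F_{s,a}$. The bound does not involve gaps, conditioning, or the smallest task probability.
- **Computation.** The guarantee is statistical. The learner enumerates models and is not efficient, and we have not optimized the logarithmic factors.

### 3.2 Uniform Estimation on Arbitrary Menus

Theorem 1 follows by arm elimination from the next result. Arbitrary sets $C_0(s)$ are needed because different tasks eliminate different arms.

**Theorem 2.** For every $\Delta\in(0,1]$, there is an admissible procedure whose output $\hat f$ satisfies
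$$
\mathbb E\sum_s b_s\,\mathbf 1\Big\{\max_{a\in C_0(s)}|\hat f(s,a)-f(s,a)|>3\Delta\Big\}\lesssim\frac N{\Delta^2}.
$$

Regression makes an estimate accurate on most of each menu, but it may leave one large error in every task. We show that such errors have few possible arrangements.

**Definition 2 (Isolated routing).** Fix $\Delta>0$, sets $C(s)\subseteq E(s)$, a real table $c$, and positive integers $q_1,\dots,q_K$ with sum $Q$. Let $s_1,\dots,s_k$ be tasks, possibly repeated. A routing $(a_1,\dots,a_k)\in\prod_jC(s_j)$ is *isolated* if, for some model $f'$, the residual $g=f'-c$ satisfies
$$
|g(s_j,a_j)|\ge\Delta,\qquad \sum_{i\ne j:\ a_i\in C(s_j)}\frac{g(s_j,a_i)^2}{q_{a_i}}\le\Delta^2\qquad\text{for all } j\in[k]. \tag{2}
$$

**Lemma 1.** If $k\le Q$, there are at most $|\Phi|\,(RQ/k)^k$ isolated routings, where
$$
R=10^4\,d_{\mathcal H}d_\Psi\log^2(eQ)\log(eQ|\Psi|).
$$

When all $q_a=1$, the factor $(Q/k)^k$ essentially counts the choices of used modules. Routing then costs a factor $R$ per task, however large the menus are.

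## 4 Guarantees for Concrete Representations

Our first application is the multipath model of Li and Oymak. A supernet $\phi$ from an arbitrary finite class $\Phi$ provides a feature map $\phi_\alpha$ for each pathway $\alpha\in\mathcal A$.

**Corollary 1.** Suppose each task has $D$ arms with known inputs $x_{s,a}$, and
$$
f(s,a)=\langle w_s,\phi_{\alpha_s}(x_{s,a})\rangle,
$$
where $w_s$ and the features lie in $[-1,1]^r$. If $\phi$, the pathways $\alpha_s$ and the vectors $w_s$ are all unknown, one can achieve
$$
\mathrm{Reg}_T\lesssim r\sqrt{|\mathcal A|ST}+\sqrt{\big(r|\mathcal A|(D+\log|\Phi|)+D\log|\Phi|\big)T}.
$$

With one pathway and many tasks, the leading term is $r\sqrt{ST}$. This is the usual guarantee for $S$ linear bandits with known features. With several pathways, the supervised routing cost $\log|\mathcal A|$ becomes $|\mathcal A|$. Section 5 shows that this change is unavoidable.

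**Corollary 2.** Suppose $f(s,a)=\sigma_{s,a}(h_s^\top X_{s,a}\psi_a)$ with unknown $h_s,\psi_a\in[-1,1]^r$. The matrices $X_{s,a}$ are known and have operator norm at most one. The links $\sigma_{s,a}:\mathbb R\to\mathbb R$ are known and have all difference quotients in $[1/\gamma,1]$. Then one can achieve
$$
\mathrm{Reg}_T\lesssim\gamma^2r^2\sqrt{(S+K)T}.
$$

The links may be nonsmooth and may differ between entries, so the table need not have low rank. Identity links and matrices give the bilinear case mentioned in the introduction.

**Corollary 3.** Suppose $f(s,a)=\frac12+\beta(-1)^{\langle h_s,\psi_a\rangle}$ with unknown $h_s,\psi_a\in\mathbb F_2^r$ and known $\beta\in(0,\frac12]$. Then one can achieve $\mathrm{Reg}_T\lesssim r^2\sqrt{(S+K)T}$.

Here the real rank of the table can be $2^r$.

## 5 Insights from Lower Bounds

In the next theorem all menus equal $[K]$, with $K\ge8$. As usual, the hard classes may depend on $T$.

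**Theorem 3.** In each case below, there are a model class and a distribution $\nu$ such that every learner has the stated regret on some model.

(a) If $4\mid p$, $p\mid K$, $pp'\le\min(S,K)$ and $T\ge pp'K$, then one can have $|\mathcal H|=p$, $|\Psi|=p'+1$, $|\Phi|=1$ and $\mathrm{Reg}_T\ge\sqrt{pp'KT}/128$.

(b) If $m\le S$ and $T\ge mK$, then one can have $|\mathcal H|=|\Psi|=1$, $|\Phi|=K^m$ and $\mathrm{Reg}_T\ge\sqrt{mKT}/64$.

(c) If $T\ge SK$, then one can have $|\mathcal H|=K$, $|\Psi|=|\Phi|=1$ and $\mathrm{Reg}_T\ge\sqrt{|\mathcal H|ST}/64$.

Since $d_{\mathcal H}\le p$ and $d_\Psi\le p'+1$, parts (a) and (b) match the two terms of (1) up to logarithms when $S\le K$. The class in (c) is an instance of Corollary 1 with $r=1$ and $|\mathcal A|=K$.

**Why addition fails.** Take $S=K$ and $p=p'=\sqrt K$ in (a). If the heads are revealed, Theorem 1 gives regret $\lesssim K^{3/4}\sqrt T$. The same holds if the modules are revealed. When neither is revealed, the regret is $\Omega(K\sqrt T)$.

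## 6 Related Work

- **Multitask bandits.** Yang et al. (2021) and Hu et al. (2021) study shared linear representations. Lu et al. (2022) allow general representations with linear heads, but their per-task term carries the eluder dimension of the composite class (Russo and Van Roy 2013). Our bound uses only the star numbers of the separate components.

- **Clustered and low-rank rewards.** For $r$ clusters of identical tasks, Lee et al. (2023) obtain regret $\widetilde O(\sqrt{r^3(S+K)T})$, and Lu and Zhang (2026) study the optimal rate. Jain and Pal (2023) obtain $\sqrt T$ regret for incoherent rank-one tables. Jedra et al. (2024) obtain $\widetilde O((S+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned tables of fixed rank. None of these results covers general maps $F_{s,a}$.

- **Techniques.** We borrow three ideas. Confining a hidden sparse structure to a small set is the container method (Kleitman and Winston 1982). Our anchor estimate is a leave-one-out sampling argument, as in Gärtner and Welzl (2001) and Cohen et al. (2015). Our residual test adapts precision sampling (Andoni, Krauthgamer and Onak 2011). The lower bounds use the change of measure of Auer et al. (2002).

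## 7 Discussion

We showed that exploration in a head-and-module model is controlled by its separate parts, and that their star numbers combine by multiplication. Three questions remain. First, our bounds do not match when $S\gg K$, or in the powers of $\log|\mathcal H|$ and $\log|\Psi|$. In particular, we do not claim that the powers of $r$ in Section 4 are optimal. Second, our stages rely on independent task arrivals, and adversarial arrivals are not covered. Third, it is open which classes allow this rate with an efficient algorithm.

## Organization of the Appendix

Appendix A proves the results of Section 3, beginning with two supporting lemmas. Appendix B proves the corollaries, and Appendix C proves the lower bounds.

## A Proofs in Section 3

### A.1 Supporting Lemmas

Write $\tau(x)=\min(x^2/\Delta^2,1)$.

**Lemma 2.** Let $\mathcal G$ have star number at most $d$. Take at most $k$ triples $(g_i,z_i,c_i)$ with $g_i\in\mathcal G$, and put $x_{ij}=\tau(g_i(z_j)-c_j)$. Suppose $\sum_{j\ne i}x_{ij}\le m$ for every $i$, where $m\ge1$. Then
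$$
|\{i:x_{ii}=1\}|\le4dm,\qquad \sum_ix_{ii}\le4dm\log(ek).
$$

*Proof.* For $x\in(0,1)$, let $I_x=\{i:x_{ii}>x\}$. Keep each member of $I_x$ independently with probability $x/(2m)$. Then delete each kept $i$ for which the sum of $x_{ij}$ over kept $j\ne i$ exceeds $x$. By Markov's inequality, a kept index survives with probability at least $1/2$.

Among the survivors, no off-diagonal term is truncated, because $x<1$. They therefore form a star at scale $\Delta\sqrt x$, and so $|I_x|\le4dm/x$. Letting $x\uparrow1$ gives the first claim. Integrating $|I_x|\le\min(k,4dm/x)$ over $(0,1)$ gives the second. ∎

Let $\mathcal W$ be a set of sequences of length $t$, and let $\ell>0$. The *list* of a prefix consists of the symbols that follow it in at least a $1/\ell$ fraction of the members of $\mathcal W$ with that prefix. It is empty if there are no such members. Every list has at most $\ell$ symbols.

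**Lemma 3.** If $|\mathcal W|\le(\ell/2)^t$, then each member of $\mathcal W$ has at least $t/\log_2\ell$ positions whose symbol is in the list of the preceding prefix.

*Proof.* If $\mathcal W$ is nonempty, then $\ell\ge2$. Each symbol outside its list divides the number of consistent members by more than $\ell$. If there are $u$ such positions, then $\ell^u\le(\ell/2)^t$. Hence $t-u\ge t/\log_2\ell$. ∎

### A.2 Proof of Lemma 1

We encode isolated routings using randomness shared with the decoder. A choice among $n$ possibilities costs $\log n$, and a positive integer $m$ can be sent at cost $m\log2$. For each value of the randomness, these costs satisfy Kraft's inequality $\sum_{\mathbf a}e^{-\mathrm{cost}(\mathbf a)}\le1$. By Jensen's inequality, it suffices to show that every isolated routing has expected cost at most $\log|\Phi|+k\log(RQ/k)$.

The shared randomness has two independent parts:

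- independent uniform labels $\lambda(j,a)\in[q_a]$, for $j\in[k]$ and $a\in[K]$;
- a set $A\subseteq[k]$ of *anchors*, containing each element independently with probability $\rho=1/\log(ek|\Psi|)$.

Fix an isolated routing and a model $(\phi,(h_s),(\psi_a))$ that witnesses (2).

**Step 1: The used modules.** Send $\phi$ and the multiset of pairs $(a_j,\lambda(j,a_j))$. This costs at most
$$
\log|\Phi|+\log\binom{Q+k-1}{k}\le\log|\Phi|+k\log(2eQ/k).
$$
Sort the pairs into *slots* $(\alpha_y,l_y)$, $y\in[k]$, breaking ties by position. Let $\pi(y)$ be the position that produced slot $y$, called its *owner*. Since $a_{\pi(y)}=\alpha_y$, it remains to send $\pi$.

Say that position $j$ *sees* slot $y$ if $\alpha_y\in C(s_j)$ and $\lambda(j,\alpha_y)=l_y$. The decoder knows this relation, and every owner sees its slot. When $j$ sees $y$, define
$$
x_{jy}(h,\psi)=\tau\big(F_{s_j,\alpha_y}(\phi,h,\psi)-c(s_j,\alpha_y)\big).
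$$
Let $Y_j$ be the set of slots that $j$ sees but does not own. Abbreviate $h^j=h_{s_j}$ and $\psi^y=\psi_{\alpha_y}$. For each $j$, send
$$
m_j=1+\Big\lfloor\sum_{y\in Y_j}x_{jy}(h^j,\psi^y)\Big\rfloor .
$$
For $i\ne j$, the labels $\lambda(j,a_i)$ and $\lambda(i,a_i)$ agree with probability $1/q_{a_i}$. Thus (2) gives $\mathbb Em_j\le2$, and the expected cost of these integers is at most $k\log4$.

**Step 2: The anchors.** For each $y\in A$, send $\pi(y)$ and $\psi^y$. The expected cost is $\rho k\log(k|\Psi|)\le k$. The decoder can now compute
$$
\mathcal H_j(A)=\Big\{h:\sum_{y\in A\cap Y_j}x_{jy}(h,\psi^y)\le m_j\Big\},\qquad
w^A_{jy}(\psi)=\max_{h\in\mathcal H_j(A)}x_{jy}(h,\psi).
$$
The set $\mathcal H_j(A)$ contains $h^j$, and it can only grow when an anchor is removed.

Condition on the labels, which fixes $m_j$. The event $y\in A$ is independent of $A\setminus\{y\}$, so
$$
\mathbb E_A\sum_{y\in Y_j}w^A_{jy}(\psi^y)
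\le\frac1\rho\,\mathbb E_A\sum_{y\in A\cap Y_j}w_{jy}^{A\setminus\{y\}}(\psi^y)
\le\frac{4d_{\mathcal H}m_j\log(ek)}\rho. \tag{3}
$$
For the last inequality, choose a maximizing head in $\mathcal H_j(A\setminus\{y\})$ for each $y\in A\cap Y_j$. Apply Lemma 2 to these heads, with points $(\alpha_y,\psi^y)$ and centers $c(s_j,\alpha_y)$.

**Step 3: The routing.** For each slot $y$, send the least power of two $n_y\ge1$ such that
$$
\sum_{j:\ y\in Y_j}w^A_{jy}(\psi^y)\le n_y.
$$
There are at most $2\log(ek)$ possible values. Summing (3) over $j$ gives
$$
\mathbb E\sum_yn_y\le18\,k\,d_{\mathcal H}\log(ek)/\rho. \tag{4}
$$
The decoder forms the set $L_y$ of positions $j$ that see $y$ and for which some $\psi\in\Psi$ satisfies
$$
w^A_{jy}(\psi)=1,\qquad\sum_{i\ne j:\ i\text{ sees }y}w^A_{iy}(\psi)\le n_y .
$$
The owner belongs to $L_y$, as witnessed by $\psi^y$ and the first condition in (2).

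For each $j\in L_y$, choose a witness $\psi'_j$ and a head $h'_j\in\mathcal H_j(A)$ with $x_{jy}(h'_j,\psi'_j)=1$. For every $i\in L_y$ we have $x_{iy}(h'_i,\psi'_j)\le w^A_{iy}(\psi'_j)$. Lemma 2, applied to the modules $\psi'_j$ and the points $(s_j,h'_j)$, gives $|L_y|\le4d_\Psi n_y$. Send the index of $\pi(y)$ in $L_y$.

By (4) and concavity, the expected cost of Step 3 is at most
$$
k\log\big(144\,d_{\mathcal H}d_\Psi\log^2(ek)/\rho\big).
$$
Adding the three steps proves the lemma, because $2e\cdot4\cdot e\cdot144<10^4$. ∎

### A.3 Proof of Theorem 2

Let $\Lambda$ be a sufficiently large constant multiple of $\log(2SKT)$, rounded up. "With high probability" means with failure probability $e^{-\Omega(\Lambda)}$. We use polynomially many such events, so their total failure probability is at most $1/T$. This adds at most one to the expectation in the theorem.

Call $b_s$ the *weight* of task $s$. Discard the tasks with $b_s<\Delta^{-2}$, whose total weight is at most $S/\Delta^2$. Let $n$ be the remaining weight. We may assume $n>0$.

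**Measurements.** Reserve an independent sequence of rewards for each entry, revealed as needed. To *measure* an entry at precision $\theta$, average the first $\lceil\Lambda/\theta^2\rceil$ terms. We never use more than $10\Lambda T$ terms. By Hoeffding's inequality, with high probability every possible measurement is within its precision of $f$. We condition on sequences with this property, so measurements are deterministic from now on.

**Reduction to halving.** Suppose $|C(s)|\le M$ for all $s$, where $M\le D$ is a positive integer. We will construct a table $c$ and sets $C'(s)\subseteq C(s)$ of size at most $M/2$ such that
$$
\mathbb E\sum_sb_s\mathbf 1\{\exists a\in C(s)\setminus C'(s):|f(s,a)-c(s,a)|>3\Delta\}\lesssim N/\Delta^2. \tag{5}
$$
Start from $C_0$ and repeat until all sets are empty. Estimate each entry by the table $c$ of the iteration that removed it. There are at most $1+\log_2D$ iterations, so (5) implies the theorem's error bound.

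To *draw an entry*, choose each $(s,a)$ with $a\in C(s)$ with probability $b_s/(nM)$. With the remaining probability the draw is blank and is ignored.

**Step 1: Regression.** Draw $n$ entries and obtain one fresh reward at each. Let $c$ minimize the squared loss among models that are $[0,1]$-valued on the menus. Put $g=f-c$ and
$$
\|g\|^2=\frac1M\sum_s\sum_{a\in C(s)}b_s\,g(s,a)^2 .
$$
We claim that $\mathbb E\|g\|^2\le3P$.

For a candidate $f'$, the excess loss on one draw is $Z=\delta^2-2\delta\xi$, where $\delta=f'-f$ and $\xi$ is the reward noise. Hoeffding's lemma and $|\delta|\le1$ give
$$
\mathbb Ee^{-Z}\le\mathbb Ee^{-\delta^2/2}\le e^{-\mathbb E\delta^2/3}.
$$
Hence $\mathbb E\exp(\|f'-f\|^2/3-\sum Z)\le1$, where the sum runs over the $n$ draws. The minimizer has $\sum Z\le0$. Summing over candidates gives $\mathbb Ee^{\|g\|^2/3}\le e^P$, and the claim follows by Jensen's inequality.

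**Step 2: Arm weights.** A *coin toss* at $(s,a)$ starts by drawing a fresh uniform $U\in[0,1]$. If $U\le1/b_s$, it returns $1$. Otherwise it measures the entry at precision $\sqrt U/3$, and returns $1$ exactly when the measurement differs from $c(s,a)$ by more than $2\sqrt U/3$. Its success probability $\chi(s,a)$ satisfies
$$
\max\{g(s,a)^2,1/b_s\}\le\chi(s,a)\le9g(s,a)^2+1/b_s. \tag{6}
$$

Draw $n$ entries and toss a coin at each. Let $q_a$ be $\Lambda$ plus the number of successes at arm $a$. That number is binomial with mean
$$
e_a=\frac1M\sum_{s:\ a\in C(s)}b_s\chi(s,a).
$$
By a Chernoff bound, with high probability
$$
e_a\le2q_a\quad\text{for all }a. \tag{7}
$$
Also, $Q=\sum_aq_a$ satisfies $Q\le K\Lambda+T$ and
$$
\mathbb EQ\le K\Lambda+27P+S\lesssim P. \tag{8}
$$
Until Step 5, we fix $c$ and $q$ satisfying (7).

**Step 3: Sweeps.** With $R$ as in Lemma 1, set
$$
J=4\Lambda^2,\qquad\ell=\frac M{2J},\qquad k=\Big\lceil\log|\Phi|+\frac{64eJ^2RQ}M\Big\rceil .
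$$
Call an entry a *target* if its measurement at precision $\Delta$ differs from $c$ by more than $2\Delta$. Every entry with $|g|>3\Delta$ is a target, and every target has $|g|>\Delta$.

Initially all sets $C'(s)$ are empty and no task is *retired*. A target $(s,a)$ is *open* if $s$ is not retired and $a\notin C'(s)$. Retirement applies only to the current halving iteration.

For a sequence $\mathbf s$ of $2k$ tasks, let $\mathcal W(\mathbf s)$ be the set of routings that have an isolated subsequence of length $k$. The learner can compute this set. Perform $J$ sweeps, each as follows.

1. Draw $\lceil n\Delta^2\rceil$ entries and measure them at precision $\Delta$. If fewer than $2k$ draws are open targets, end the sweep. Otherwise let $(s_i,a_i)_{i\le2k}$ be the first $2k$ such draws.
2. Choose $j\in[2k]$ uniformly and discard $(s_j,a_j)$. For each task $s$, put $s$ in position $j$ of $\mathbf s$. Add to $C'(s)$ the list of the prefix $(a_1,\dots,a_{j-1})$ in $\mathcal W(\mathbf s)$, with parameter $\ell$.
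3. For each task $s$ and each $i\ne j$ with $a_i\in C(s)$, toss an independent Poisson number of coins at $(s,a_i)$, with mean $1/(q_{a_i}\Delta^2)$. At the first success, retire $s$ and stop tossing for it.

After all sweeps, $|C'(s)|\le J\ell=M/2$.

**Step 4: Progress.** Let $W$ be the sum of $b_s$ over open targets $(s,a)$, and let $W_0=8kM/\Delta^2$. Consider a sweep that starts with $W\ge W_0$.

By (6) and (7), $W\Delta^2\le M\sum_ae_a\le2MQ$. Hence $k\le Q$, and Lemma 1 gives
$$
|\mathcal W(\mathbf s)|\le\binom{2k}kM^k|\Phi|(RQ/k)^k\le(4eRQM/k)^k\le(\ell/2)^{2k}. \tag{9}
$$

The number of open targets drawn is binomial with mean at least $\Delta^2W/M\ge8k$. By Chebyshev's inequality, it is at least $2k$ with probability at least $1/2$. Condition on this event. The selected targets are then independent, each distributed over open targets in proportion to $b_s$.

The update does not use $(s_j,a_j)$. Therefore the expected fraction of $W$ removed equals the probability that $(s_j,a_j)$ ceases to be open.

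Call an index *quiet* if it satisfies the second inequality of (2) for the true residual, with the sum taken over all $2k$ selected targets. There are two cases.

- Suppose $j$ is not quiet with probability at least $1/4$. On that event, (6) shows that $s_j$ is retired with probability at least $1-e^{-1}$. The target is therefore closed with probability at least $1/8$.
- Otherwise, by Markov's inequality, at least $k$ indices are quiet with probability at least $1/2$. Any $k$ quiet indices form an isolated routing, so the selected routing lies in $\mathcal W(\mathbf s)$. By (9) and Lemma 3, at least a $1/\Lambda$ fraction of its symbols belong to their lists. The target is closed with probability at least $1/(2\Lambda)$.

Thus the sweep multiplies $W$ by at most $1-1/(4\Lambda)$ in expectation. Since $W$ never increases, the same contraction holds for $W\mathbf 1\{W\ge W_0\}$ in every sweep. Initially $W\le TK\le e^\Lambda$. After $J$ sweeps, $\mathbb EW\le W_0+1$.

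**Step 5: Failures.** By (7), the expected weight retired in one sweep, given its selected targets, is at most
$$
\sum_{i\ne j}\ \sum_{s:\ a_i\in C(s)}\frac{b_s\chi(s,a_i)}{q_{a_i}\Delta^2}
=\sum_{i\ne j}\frac{Me_{a_i}}{q_{a_i}\Delta^2}\le\frac{4kM}{\Delta^2}.
$$
A task counted in (5) is either retired or has an open target at the end. The expected weight of such tasks is therefore at most $(4J+8)kM/\Delta^2+1$. Moreover,
$$
kM\le D+D\log|\Phi|+64eJ^2RQ,\qquad R\lesssim d_{\mathcal H}d_\Psi\log(2|\Psi|).
$$
Taking expectations and using (8) proves (5).

**Step 6: Admissibility.** Each halving iteration has $2+2J$ stages. With high probability, a batch of $n$ draws contains task $s$ at most $\Lambda b_s$ times. Since $\chi\ge1/b_s$, part 3 of a sweep also uses at most $\Lambda b_s$ tosses for it with high probability.

A toss needs at most $(10\Lambda/U)\mathbf 1\{U>1/b_s\}$ pulls. This variable is bounded by $10\Lambda b_s$ and has mean at most $10\Lambda^2$. By a Chernoff bound, $\Lambda b_s$ tosses need at most $60\Lambda^3b_s$ pulls with high probability.

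Because $b_s\Delta^2\ge1$, part 1 of a sweep draws task $s$ at most $2\Lambda b_s\Delta^2$ times with high probability. Each draw needs at most $2\Lambda/\Delta^2$ pulls.

We may therefore cap every stage at $\Gamma b_s$ pulls for task $s$, where $\Gamma=60\Lambda^3$, and return an arbitrary table if a cap is exceeded. ∎

### A.4 Proof of Theorem 1

The claim is trivial if $N\ge T$. Otherwise let $\varepsilon=\sqrt{N/T}$. Run phases $i=0,1,\dots$ for as long as $\Delta_i=2^{-i}\ge\varepsilon$, with
$$
n_i=\lceil N/(\varepsilon\Delta_i)\rceil\le T .
$$
We maintain nested active sets, starting from $E_0(s)=E(s)$, and pull only active arms. After the last phase we pull any active arm. If the horizon ends earlier, we simply stop.

**One phase.** Count task arrivals for $n_i$ rounds. Let $b_s$ be the count of task $s$ if that count is at least $\Lambda$, and zero otherwise. With high probability,
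$$
b_s/2\le n_i\nu(s)\le2b_s\ \text{ if }b_s>0,\qquad n_i\nu(s)\le2\Lambda\ \text{ if }b_s=0 .
$$
Run the procedure of Theorem 2 on the sets $E_i(s)$ with accuracy $\Delta_i$. Give each stage $4\Gamma n_i$ rounds, and ignore surplus visits. With high probability, every task arrives at least $\Gamma b_s$ times in every stage. The phase has a deterministic length $\lesssim n_i$.

Let $B_i$ be the set of tasks whose estimate has error above $3\Delta_i$ on some active arm. Theorem 2 gives
$$
\mathbb E\nu(B_i)\lesssim\frac{N/\Delta_i^2+S}{n_i}+\frac1T\lesssim\frac\varepsilon{\Delta_i}. \tag{10}
$$
Let $E_{i+1}(s)$ contain the arms of $E_i(s)$ whose estimate is within $6\Delta_i$ of the largest estimate in $E_i(s)$.

**Regret.** If $s\notin B_0\cup\dots\cup B_{i-1}$, then $E_i(s)$ contains an optimal arm, and all its arms have gap at most $24\Delta_i$. If $s$ first fails in phase $j$, nesting keeps all its later gaps at most $24\Delta_j$. A round of phase $i$ therefore costs at most
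$$
24\Delta_i+24\sum_{j<i}\Delta_j\mathbf 1\{s_t\in B_j\}.
$$
The same bound holds after the last phase, with first term at most $24\varepsilon$. Each arrival is independent of the sets $B_j$ from completed phases. There are $O(\log(2T))$ phases, so (10) yields
$$
\mathrm{Reg}_T\lesssim\sum_in_i\Delta_i+T\varepsilon+T\sum_i\Delta_i\,\mathbb E\nu(B_i)\lesssim\frac N\varepsilon+T\varepsilon\lesssim\sqrt{NT}.\qquad∎
$$

## B Proofs in Section 4

**Discretization.** Replace each reward $y$ by $(1+2y)/4$. This halves the regret, preserves star numbers, and places all means in $[1/4,3/4]$. Round the continuous parameters so that each mean changes by at most $T^{-2}/4$. A vector in $[-1,1]^r$ then ranges over a grid of log-cardinality $O(r\log(2rT))$.

The Bernoulli processes for the true and rounded models can be coupled to agree with probability at least $1-1/T$. Their regrets thus differ by $O(1)$. We may assume $r,|\mathcal A|\le T$, since the corollaries are otherwise trivial.

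**Linear scores with links.** Consider a star of size $m$ with $g_i(z_j)=\sigma_j(\langle w_i,z_j\rangle)$ and links as in Corollary 2. The matrix
$$
B_{ij}=\langle w_i,z_j\rangle-\sigma_j^{-1}(c_j)
$$
has rank at most $r+1$. It satisfies $|B_{ii}|>\theta$ and $\sum_{j\ne i}B_{ij}^2\le\gamma^2\theta^2$.

Divide row $i$ by $B_{ii}$. The resulting matrix has trace $m$ and squared Frobenius norm at most $(1+\gamma^2)m$. The squared trace is at most the rank times the squared Frobenius norm, so
$$
m\le(1+\gamma^2)(r+1). \tag{11}
$$

**Proof of Corollary 1.** Number the arms of each task by $[D]$, so that $K=D$. Take $|\Psi|=1$ and $h=(\alpha,w)$. The members of a star that use one pathway form a star themselves. Hence (11) gives $d_{\mathcal H}\le2(r+1)|\mathcal A|$. Also $d_\Psi=1$ and $P\lesssim rS+D+\log|\Phi|$. Apply Theorem 1. ∎

**Proof of Corollary 2.** Inequality (11) bounds both star numbers. Since $\log(2|\Psi|)\lesssim r$ and $P\lesssim r(S+K)$, we have $N\lesssim\gamma^4r^4(S+K)$.

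To see that every $[0,1]$-valued table of rank $r$ is included, choose $r$ columns of maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. ∎

**Proof of Corollary 3.** In a star, $g_i(z_j)\ne g_j(z_j)$ whenever $i\ne j$. The functions take only two values. The corresponding matrix of inner products over $\mathbb F_2$ is therefore the identity plus a matrix with identical rows. Its rank is at least $m-1$ and at most $r$. Both star numbers are thus at most $r+1$, and $N\lesssim r^4(S+K)$. ∎

## C Proof of Theorem 3

We begin with an argument common to all three parts.

**Lemma 4.** Let $\nu$ be uniform on $m$ tasks, with $K\ge8$, $T\ge mK$ and $\Delta=\frac1{16}\sqrt{mK/T}$. Consider instances indexed by $\mathbf j\in[K]^m$. Suppose that, for every $s$ and every value of $\mathbf j_{-s}$, there are a table $f^0$ and a set $G$ of at least $K/2$ arms such that:

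- $f^0(s,\cdot)=1/2$;
- when $j_s=a\in G$, the instance differs from $f^0$ only at $(s,a)$, where it equals $1/2+\Delta$.

Then every learner has regret at least $\sqrt{mKT}/64$ on average over uniform $\mathbf j$.

*Proof.* Fix $s$ and $\mathbf j_{-s}$, and condition on the arrival sequence. Let $V$ be the number of visits of $s$, and $V_a$ the number of pulls of $(s,a)$. The divergence from the law under $f^0$ to the law under $j_s=a\in G$ is at most $4\Delta^2\mathbb E_0V_a$. Pinsker's inequality and concavity give
$$
\frac1{|G|}\sum_{a\in G}\mathbb E_aV_a\le V\Big(\frac2K+2\Delta\sqrt{V/K}\Big).
$$
We have $\mathbb EV=T/m\ge1$ and $\mathbb EV^{3/2}\le(\mathbb EV^2)^{3/4}\le2(T/m)^{3/2}$. The expectation of the right side is therefore at most $T/(2m)$.

Since $j_s\in G$ with probability at least $1/2$, task $s$ contributes regret at least $\Delta T/(4m)$. Sum over $s$. ∎

**Part (a).** Use $m=pp'/4$ tasks, divided into $p'$ groups of size $p/4$, and let $y(s)\in[p']$ be the group of $s$. Divide the arms into $p$ equal classes, and let $x(a)\in[p]$ be the class of $a$. Take $\mathcal H=[p]$, $\Psi=\{0,\dots,p'\}$ and
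$$
F_{s,a}(h,\psi)=\tfrac12+\Delta\,\mathbf 1\{h=x(a),\ \psi=y(s)\}.
$$
Unused tasks have constant mean $1/2$. Given $\mathbf j$, set $h_s=x(j_s)$. Set $\psi_a=y(s)$ for the least $s$ with $j_s=a$, and $\psi_a=0$ if there is none.

Fix $s$ and $\mathbf j_{-s}$. Build $f^0$ from the other tasks' choices alone, and set row $s$ to $1/2$. Let $G$ contain the arms that no other task chose and whose class no other member of the group of $s$ chose. At most $m+(p/4)(K/p)\le K/2$ arms are excluded.

Choosing $j_s=a\in G$ raises the entry $(s,a)$, and it can affect only row $s$ and column $a$. Another raised entry in either would require a second member of the group to have chosen the class $x(a)$. This is excluded by the definition of $G$, so Lemma 4 applies.

**Parts (b) and (c).** In both cases take $f(s,a)=\frac12+\Delta\mathbf 1\{a=j_s\}$ and $G=[K]$. For (b), use $m$ tasks and let $\phi=\mathbf j$. For (c), use $m=S$ tasks and let $h_s=j_s$. Lemma 4 gives both bounds. ∎
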